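# A non-computable optimum in tropical conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct one triple of finite random variables, with rational joint distribution, for which the set of entropy profiles obtainable by tropical conditioning on an auxiliary space is not computable. The obstruction is a single optimal value, which can be given any prescribed computably enumerable Turing degree. We also obtain one finite three-receiver broadcast channel, with two degraded messages, for which a weighted sum capacity is a non-computable real number. The proof uses the undecidability of subgroup tests and the polynomial Freiman–Ruzsa theorem.

## 1. Introduction

Matveev and Portegies developed tropical diagrams of probability spaces as a tool for information optimization problems [MP1, MP2]. In [MP3] they showed that conditioning a diagram $\mathcal X$ on a space $U$ produces a single tropical diagram $[\mathcal X|U]$. The basic optimization problem attached to this operation asks which entropy profiles $\frac1n[\mathcal X^n|U]$ can have as $n$ and $U$ vary.

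For two random variables this set has a single-letter description [LE, Proposition 4]. For three it contains instances of the entropy characterization problem of Csiszár and Körner, which is solved for two channels in [CK, Chapter 15]. The least one asks of a solution is that it make the set computable [Kö].

We show that this fails for one fixed triple with rational probabilities. More precisely, we construct a finite memoryless channel with input $(A,B)$ and output $Y$ for which
$$\lim_{n\to\infty}\frac1n\max\big(H(A^n)+H(B^n)-H(Y^n)\big)$$
is a non-computable real number, the maximum being over all input distributions. We find the limit exactly, and it can have any computably enumerable Turing degree. The same holds for a weighted sum capacity of a broadcast channel with three receivers and two degraded messages. For two receivers that capacity region is known [KM].

Particular single-letter formulas are known to fail for broadcast channels [NY, HLL]. Exact questions about entropies are undecidable when the number of variables is unrestricted [Li, KY]. Faces of entropy cones can be non-computable [Un], although that work leaves open whether the cones can be approximated. Uncomputability theorems have recently appeared for quantum capacity [Qu] and for Gaussian networks [Ga]. We know of no earlier example of a single finite classical source or memoryless network whose region cannot be approximated.

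A single example says more than the absence of an algorithm. Even without an algorithm, every source might have its own formula, with its own number of letters and of finite auxiliary variables. But an entropy expression with rational coefficients, optimized over a rational polytope of distributions, has a computable optimum. Our example therefore has no formula of this kind.

Our starting point is the undecidability of subgroup tests [BCLV, BCV]. We pack infinitely many tests into one finite system at rapidly decreasing densities, in the spirit of Hochman and Meyerovitch [HM]. The late tests then have tiny weights, so all error estimates must be linear. A square-root loss could make it profitable to violate them all. The main analytic step is a linear stability theorem for permutations of coordinates, which uses the polynomial Freiman–Ruzsa theorem [GGMT].

Section 2 collects the results we quote, and Section 3 states the main theorem. Sections 4–6 contain its proof. In Section 7 we return to conditioning and to broadcast channels.

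## 2. Preliminaries

All random variables take finitely many values. Entropy is measured in bits.

### 2.1. Diagrams and conditioning

A tuple of random variables defines a diagram $\mathcal X=\langle X_1,\dots,X_k\rangle$, whose spaces are the distributions of the non-empty subtuples $X_I$. The powers $\mathcal X^n$, formed from independent copies, represent a tropical diagram $\overrightarrow{\mathcal X}$.

Let $U$ be jointly distributed with the tuple. We adjoin $U$, condition as in [MP3], and keep the original spaces. This gives
$$[\mathcal X|U]=\sum_u p(u)\,\overrightarrow{\mathcal X|u},\qquad \mathrm{Ent}_*[\mathcal X|U]=\big(H(X_I|U)\big)_I .$$
The *conditioning region* $\mathrm{Cond}(\mathcal X)$ is the closure of the set of vectors $\frac1n\mathrm{Ent}_*[\mathcal X^n|U]$, over all $n$ and $U$. It is compact.

### 2.2. Computability

A real number is *computable* if an algorithm approximates it to any given accuracy. A compact subset of $\mathbb R^k$ is *computable* if an algorithm approximates it, in Hausdorff distance, by finite sets of rational points. We abbreviate "computably enumerable" to c.e. A finite infimum of a uniformly computable sequence of reals has c.e. Turing degree.

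### 2.3. Subgroup tests

A *subgroup test* consists of finitely many words $w$ in a finitely generated free group and a Boolean condition on the statements $wz=z$. A point $z$ of a finite action *passes* if it satisfies the condition.

**Theorem 2.1** ([BCLV, Theorems 7.3 and 7.4], [BCV]). *From a Turing machine one can compute a subgroup test and a rational $\gamma>0$ with the following properties. If the machine halts, then in some non-empty finite action all points pass. Otherwise, in every finite action at least a fraction $\gamma$ of the points fail.*

The tests in [BCLV] choose a condition at random. We have taken the conjunction of all conditions of positive probability.

### 2.4. Entropy and linear maps

#### 2.4.1. Random subsets

Let $W_0$ and $(W_x)_{x\in\Omega}$ be random variables, and let $P$ contain each $x\in\Omega$ independently with probability $p$. Then
$$\frac{d^2}{dp^2}\,\mathbb E_P H(W_0,W_P)=-\sum_{x\ne y}\mathbb E_P I(W_x;W_y\mid W_0,W_{P\setminus\{x,y\}}).\tag{2.1}$$
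So $\mathbb E_PH(W_0,W_P)$ is concave in $p$. It is affine if the $W_x$ are conditionally independent given $W_0$.

#### 2.4.2. Ruzsa distance

For random vectors over $\mathbb F_2$ put $\mathrm d[W;W']=H(W+W')-\frac12H(W)-\frac12H(W')$, where the sum is formed from independent copies. We identify a subspace $L$ with the uniform distribution on it.

For every linear map $\pi$,
$$|H(\pi W)-\dim\pi L|\le 2\,\mathrm d[W;L]=2H(W\bmod L)+\dim L-H(W).\tag{2.2}$$
Indeed, conditioning on the coset of $W$ gives
$$H(W\mid W\bmod L)-\dim L\le H(\pi W)-\dim\pi L\le H(W\bmod L).$$
The left side is non-positive, the right side is non-negative, and they differ by $2\,\mathrm d[W;L]$.

**Theorem 2.2** ([GGMT, Theorem 1.8 and Lemma A.2]). *Let $W,W'$ be random vectors in $\mathbb F_2^N$.*

1. *There is a subspace $L$ with $\mathrm d[W;L]+\mathrm d[W';L]\le 11\,\mathrm d[W;W']$.*
2. *If $W,W'$ are jointly distributed and $U=W+W'$, then*
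$$\sum_u p(u)\,\mathrm d[W|u\,;W'|u]\le 3I(W;W')+2H(U)-H(W)-H(W').$$

## 3. A non-computable optimum

### 3.1. Motivation

By a *switched linear channel* we mean a memoryless channel with input $(A,B)\in\mathbb F_2^d\times\mathbb F_2^d$ and output
$$Y=\big(\omega,\pi_\omega(A,B)\big).$$
Here $\omega$ is independent of the input and has rational probabilities, and the maps $\pi_\omega$ are linear.

Let $\Theta_n$ be the minimum of $\frac1nI(A^n,B^n;Y^n)$ over all couplings of a uniform $A^n$ with a uniform $B^n$. The sequence $n\Theta_n$ is subadditive, so we may put
$$\Theta=\lim_n\Theta_n=\inf_n\Theta_n .$$
The numbers $\Theta_n$ are uniformly computable, so $\Theta$ has c.e. degree.

Conditioning produces such couplings. Let $A^n,B^n$ be independent and uniform, and let $\Pi$ permute the $dn$ bits. Given $U=B^n+\Pi A^n$, both vectors are still uniform and each determines the other. We will design the channel so that these couplings are asymptotically optimal and the choice of $\Pi$ is a prescribed problem about permutations.

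### 3.2. Statements

**Theorem 3.1.** *Let $K\subset\{1,2,\dots\}$ be a c.e. set. There are a switched linear channel, rational numbers $\theta_0,\theta_1$ with $\theta_1>0$, and a computable sequence of positive integers with $\ell_{k+1}\ge\ell_k+2$, such that*
$$\Theta=\theta_0-\theta_1\sum_{k\in K}2^{-\ell_k}.$$
*The value $\Theta$ is approached by couplings $B^n=\Pi A^n$, where $\Pi$ is a permutation of bits. Moreover, for every $n$ and every input distribution,*
$$I(A^n,B^n;Y^n)\ \ge\ n\Theta-\tfrac13\big(2dn-H(A^n)-H(B^n)\big).\tag{3.1}$$

The set $K$ and the number $\Theta$ can be computed from each other. So the Turing degrees of the numbers $\Theta$ are exactly the c.e. degrees. By (3.1), the limit in the introduction equals $2d-H(\omega)-\Theta$. If $K$ is not computable, the convergence of $\Theta_n$ has no computable rate.

**Corollary 3.2.** *There is a triple $(A,B,Y)$ of finite random variables with rational joint distribution such that $\mathrm{Cond}\langle A,B,Y\rangle$ is not computable. For the same triple, the closure of the set of vectors*
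$$\tfrac1n\big(H(A^n|U),H(B^n|U),H(Y^n|U)\big),\qquad U\text{ a function of }(A^n,B^n),$$
*is not computable either.*

The second set is an entropy characterization region for three channels.

**Corollary 3.3.** *For every c.e. degree there is a finite memoryless broadcast channel with three receivers and rational transition probabilities that has the following property. Send a message of rate $R_0$ to all receivers and one of rate $R_1$ to the first two, with vanishing average error. Then the supremum of $R_0+\frac23R_1$ has the given degree.*

We determine the possible degrees of these numbers, but not the set of all possible values. The alphabets are very large, and we make no attempt to reduce them.

## 4. Problems about permutations

Each problem in this section has a class of finite *configurations*. A configuration has a *size* $n\ge1$, a *payoff*, and a number $e$ of *errors*. We say that the problem has *stable value* $\alpha$ if

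- the payoff of every configuration is at most $\alpha n+O(e)$, with a constant depending only on the problem, and
- $\alpha$ is the supremum of payoff divided by size over the configurations without errors.

### 4.1. Local problems

A configuration of a *local problem* is a set $Z$ of size $n$ with finitely many named permutations and named subsets, called *predicates*. The problem specifies a *rule*, which is a Boolean combination of statements $wz=z$ and $wz\in C$, for words $w$ and predicates $C$. The errors are the points $z$ violating the rule. The payoff is the cardinality of a distinguished predicate.

**Proposition 4.1.** *For every c.e. set $K$ there is a local problem with stable value $\sum_{k\in K}2^{-\ell_k}$, where $(\ell_k)$ is a computable sequence of positive integers and $\ell_{k+1}\ge\ell_k+2$.*

We will use the following *completion argument* twice. Suppose that some permutations of $Z$ map $Z'\subset Z$ into itself, except possibly at $e$ bad points. Off the bad points they agree with permutations of $Z'$. Fix words of total length $L$. For all but $(L+1)e$ starting points in $Z'$, the paths of these words under the new permutations avoid the bad points. Along such paths the old and new permutations act alike.

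**Lemma 4.2.** *From $k$ one can compute a rule $\psi_k$ in two permutations $a,b$ and one predicate $F$, a power of two $m_k$, and an integer $C_k$, with the following properties.*

1. *If at most $e$ points of $F$ violate $\psi_k$, then $|F|\le \mathbf 1_K(k)\,|Z|/m_k+C_ke$.*
2. *If $k\in K$, there is a configuration with $|F|=|Z|/m_k$ in which all points of $F$ satisfy $\psi_k$.*

*Proof.* Apply Theorem 2.1 to a machine that halts exactly when $k\in K$. Add unused generators, so that the generators are $s_0,\dots,s_{m-1}$ with $m=m_k$ a power of two. Substitute $s_i=a^{-i}ba^i$. Let $\psi_k$ say that $z$ passes the test, that $s_iz\in F$ for all $i$, and that $a^iz\notin F$ for $0<i<m$.

For (2), take an action on $Z_0$ in which all points pass. On $Z_0\times\mathbb Z_m$ put $a(z,i)=(z,i+1)$, $b(z,i)=(s_iz,i)$ and $F=Z_0\times\{0\}$.

For (1), consider the points $z\in F$ satisfying $\psi_k$. The points $a^iz$ with $0\le i<m$ are all distinct, so $|F|\le|Z|/m+e$. The completion argument gives an action of the $s_i$ on $F$ in which at most $(L+1)e$ points fail the test, where $L$ is the total length of its words. If $k\notin K$, it follows that $\gamma|F|\le(L+1)e$. ∎

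*Proof of Proposition 4.1.*

**The machine.** Write $\psi_k$ in conjunctive normal form and spell it as a *program*. A literal is spelled by the generators of its word, in the order in which they act, followed by one of four query symbols. These stand for $wz=z$, $wz\ne z$, $wz\in F$ and $wz\notin F$. Each clause ends with a separator. Let $L_k$ be the length of the program and put $C_k'=C_k(L_k+1)+3$.

Take a deterministic Turing machine with a one-sided tape that works in stages. In stage $k$ it writes the program of $\psi_k$ on a separate, otherwise blank track. It displays START in the first cell at a single time $t_k^-$. It then waits, leaving the program unchanged, and displays PAY in the first cell at a single time $t_k<t^-_{k+1}$. Put $\ell_k=t_k+1+\log_2m_k$. The wait is chosen so long that $\ell_k\ge\ell_{k-1}+2$ and
$$2^{\,t_k-t_k^-}\ge 2^kC_k'.\tag{4.1}$$

Encode the tape, head and state at time $t\ge1$ as a word $\mathbf c_t$ of length $t$. Then $\mathbf c_{t+1}=\mathrm{step}(\mathbf c_t)$, where each new letter depends only on the old letters at distance at most one. Extend this local map to all words.

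**The rule.** The permutations are $q,r,p_1,p_2,a,b,u$. Predicates encode the following labels. Every point has a residue in $\mathbb Z_4$ and is either unused or a *cell*. A cell carries a letter, an index in $\{1,2\}$, and four bits: *first*, *last*, *flag* and *memory*.

A *row* is a sequence of cells $z_1,\dots,z_t$ with $z_{i+1}=rz_i$, in which exactly $z_1$ is marked first and exactly $z_t$ is marked last. Its *content* is the word formed by its letters. It is flagged if $z_1$ is. Distinct rows are disjoint. We require the following.

1. The map $q$ increases residues by one. If a cell $z$ is not marked last, then $rz$ is a cell with the same flag and is not marked first.
2. A row of length one has content $\mathbf c_1$ and residue $0$.
3. For a row of length $t>1$ and $j=1,2$, the sequence $p_jz_1,\dots,p_jz_{t-1}$ is a row, called a *predecessor*. Its first cell has index $j$, and step maps its content to that of the given row. If the given row is flagged and does not display START, both predecessors are flagged.
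4. Each of $a,b$ maps a row, cell by cell, onto a row with the same content.
5. A flagged row executes its program. Let $\sigma_i$ be the generator written in cell $i$, or $1$ if there is none. We require $uz_i=\sigma_i\,ru z_{i-1}$ if cell $i-1$ holds a generator, and $uz_i=\sigma_iz_i$ otherwise. A query in cell $i$ is answered by checking whether $uz_i=z_i$, or whether $uz_i$ is flagged. The memory bit records whether the current clause has had a true literal, and it must be set just before each separator.

Each of (2)–(5) is a conjunction, over the cells of the row, of conditions of bounded radius. So these requirements form a single rule. The payoff is the number of flagged cells that are marked first and display PAY.

**The upper bound.** Call a row *sound* if none of its cells is an error. Call a row of length $t$ *true* if its content is $\mathbf c_t$, and *false* otherwise. Let $n_t$, $e_t$, $\nu_t$ and $\phi_t$ count, respectively, all rows, the unsound rows, the false rows, and the flagged true rows of length $t$. Then $\sum_te_t\le e$.

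The two predecessors of a sound row are different, and different sound rows have no common predecessor. The predecessors of a sound false row are false. Therefore
$$n_t\le e_t+\tfrac12n_{t-1},\qquad \nu_t\le e_t+\tfrac12\nu_{t-1}.$$
By (1) and (2) we have $n_1\le n/4+2e$ and $\nu_1\le e_1$. Hence
$$n_t\le2^{-t-1}n+3e,\qquad\sum_t\nu_t\le2e.\tag{4.2}$$

Apply the completion argument to the action of $a,b$ on the true rows of length $t_k^-$, with the unsound rows as bad points. Take a flagged row whose paths visit only sound rows. By induction along the row, $uz_i=wz_i$, where $w$ is the part of the current word spelled so far. So the queries are answered correctly and the row satisfies $\psi_k$. Lemma 4.2 and (4.2) now give
$$\phi_{t_k^-}\le \mathbf 1_K(k)\,2^{-t_k^--1}n/m_k+C_k'e .$$
For $t_k^-<t\le t_k$, requirement (3) gives $\phi_t\le e_t+\frac12(\phi_{t-1}+\nu_{t-1})$. Using (4.1) we obtain
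$$\phi_{t_k}\le\mathbf 1_K(k)\,2^{-\ell_k}n+2^{-k}e+\sum_{t=t_k^-}^{t_k}(e_t+\nu_t).$$

At most $e$ cells marked first do not begin a row, since following $r$ from them leads to distinct violations of (1). The payoff is therefore at most
$$e+\sum_t\nu_t+\sum_k\phi_{t_k}\le n\sum_{k\in K}2^{-\ell_k}+7e .$$

**Configurations without errors.** Fix $k_0$ and put $\tau=t_{k_0}$. Let $M$ be a common multiple of the sizes in Lemma 4.2(2), over $k\in K$ with $k\le k_0$. For each $t\le\tau$ take true rows of length $t$ indexed by $[M]\times\{1,2\}^{\tau-t}$. The $j$-th predecessor is obtained by appending $j$.

These rows contain fewer than $n=2^{\tau+1}M$ cells. Add unused points to reach size $n$. The rows of length one make up a quarter of all points, so residues and $q$ can be assigned as required.

For $k\in K$ and $t_k^-\le t\le t_k$, define $a,b$ and the flags on the coordinate $[M]$ by disjoint copies of the configuration in Lemma 4.2(2). At other times use identity maps and no flags. Define $u$ and the memory bits by (5), and extend all partial injections to permutations. There are no errors, and the payoff is $n\sum_{k\in K,\,k\le k_0}2^{-\ell_k}$. Letting $k_0\to\infty$ finishes the proof. ∎

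### 4.2. Square problems

Put $\Omega=\Omega_0\sqcup\Omega_1$, where $\Omega_i=[n]\times\{i\}$. A *square problem* has finitely many *faces* $\rho$. Each face has four *sides* $\kappa=(\rho,l)$, with *index* $l\in\mathbb Z_4$. One side $*$ of index $0$ is distinguished.

There are also finitely many *ties* $(\kappa,\kappa',C,C')$, each joining two different sides of equal index. A tie is *full* if $C=C'=\Omega$. Otherwise it is a *half tie*, which has index $0$ and $C,C'\in\{\Omega_0,\Omega_1\}$. We assume:

- **(N1)** Every side belongs to a full tie, and no two ties join the same pair of sides.
- **(N2)** The half ties have pairwise disjoint pairs of sides, none containing $*$.

A configuration of size $n$ assigns a permutation $g_\kappa$ of $\Omega$ to each side. The errors of a face are the points moved by $g_{\rho,3}g_{\rho,2}g_{\rho,1}g_{\rho,0}$. The errors of a tie are the points $x\in C$ at which the condition $g_\kappa x=g_{\kappa'}x\in C'$ fails. The payoff is $|g_*\Omega_0\cap\Omega_0|$.

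**Proposition 4.3.** *The stable value of any local problem that has one is also the stable value of a square problem.*

*Proof.* We change the problem three times. Each time, an old configuration without errors gives a new one without errors and with the same ratio of payoff to size. Conversely, a new configuration with $e$ errors gives an old one of the same size, with $O(e)$ errors and with payoff changed by $O(e)$. These two properties preserve the stable value.

*Step 1.* We first allow only the constraints "$w$ fixes $C$ pointwise" and "$wC=C'$", where $C,C'$ are predicates or their complements.

Add a permutation $\iota$ and a predicate $D$ with $\iota D=D^c$. Then $\iota$ has $O(e)$ fixed points. For every other predicate $C$ add a permutation $\iota_C$, required to equal $\iota$ on $C$ and the identity off $C$.

The relation $C''=C\cap C'$ is expressed by saying that $\iota_{C''}$ equals $\iota_C$ on $C'$ and the identity off $C'$. The relation $C=\emptyset$ is expressed by saying that $\iota$ fixes $C$ pointwise. Complements and translates of predicates are available directly.

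To express that $C$ is the set of fixed points of $w$, require that $w$ fix $C$ pointwise. In addition, introduce a four-colouring in which $z$ and $wz$ have different colours for $z\notin C$.

The whole rule can now be expressed, and each auxiliary predicate is correct outside $O(e)$ points. Conversely, a configuration without errors lifts to $Z\times\mathbb Z_2$, with $\iota$ exchanging the two copies.

*Step 2.* We next use only permutations of $\Omega$. The constraints are "$w$ fixes $\Omega_i$ pointwise" and "$w\Omega_0=\Omega_i$", and the payoff is $|w_*\Omega_0\cap\Omega_0|$ for a word $w_*$. A relation $w=1$ is a pair of constraints of the first kind.

Introduce $J$ with $J^2=1$ and $J\Omega_0=\Omega_1$. Require the old permutations to commute with $J$ and to preserve $\Omega_0$. For each predicate $C$ introduce a permutation $h_C$ commuting with $J$, and put $h_{C^c}=Jh_C$. These conditions can be made exact by $O(e)$ changes: keep the pairs $\{x,Jx\}$ on which they hold, and match up the rest.

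Now $\Omega=Z\times\mathbb Z_2$, and the old permutations act on $Z$. The set $h_C\Omega_0$ equals $(C\times\{0\})\cup(C^c\times\{1\})$ for a unique $C\subset Z$, and every subset arises in this way.

The constraint $wC=C'$ becomes $h_{C'}^{-1}wh_C\Omega_0=\Omega_0$. To say that $w$ fixes $C$ pointwise, introduce $v$ equal to $w$ on $\Omega_0$ and to the identity on $\Omega_1$. Then require that $h_C^{-1}vh_C$ fix $\Omega_0$ pointwise. Take $w_*=h_C$ for the payoff predicate $C$.

*Step 3.* Add the trivial constraint $1\cdot\Omega_0=\Omega_0$. Let $V$ be a finite symmetric subset of the free group that contains $1$, the generators, and all subwords of the words in use.

Take a *basic face* for each $(v_0,v_1,v_2,v_3)\in V^4$ with $v_3v_2v_1v_0=1$. Fully tie all basic sides that have the same index and the same word. A *copy* of a basic face is a new face whose sides are fully tied to those of the original. Give every basic face one copy.

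For a constraint $w\Omega_0=\Omega_i$, take two new copies of $(w,w^{-1},1,1)$ and join their sides of index $0$ by a half tie with $C=\Omega_0$, $C'=\Omega_i$. For a constraint that $w$ fix $\Omega_i$ pointwise, do the same with new copies of $(w,w^{-1},1,1)$ and $(1,1,1,1)$ and with $C=C'=\Omega_i$. Let $*$ be a basic side with index $0$ and word $w_*$.

Conditions (N1) and (N2) hold. Evaluating the words turns an old configuration without errors into a new one.

Conversely, work up to $O(e)$ points, and write $g_{l,v}$ for the permutation on sides with index $l$ and word $v$. We may assume that $g_{0,1}$ preserves $\Omega_0$ and that $g_{3,1}g_{2,1}g_{1,1}g_{0,1}=1$. Put $\gamma_0=1$ and $\gamma_{l+1}=g_{l,1}\gamma_l$. Replacing $g_{\rho,l}$ by $\gamma_{l+1}^{-1}g_{\rho,l}\gamma_l$ preserves the number of errors and the payoff, and makes all $g_{l,1}$ trivial.

The faces $(v,1,v^{-1},1)$ and $(1,v,v^{-1},1)$ give $g_{0,v}=g_{1,v}=g_{2,v^{-1}}^{-1}$. The faces $(v,v',(v'v)^{-1},1)$ then give $g_{0,v'v}=g_{0,v'}g_{0,v}$. So for each word $w$ in use, $g_{0,w}$ is the value of $w$ on the permutations assigned to the generators. The half ties give the old constraints. ∎

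## 5. Stability of coordinate permutations

Let $W=(\xi,\zeta)$ be a random vector in $\mathbb F_2^N\times\mathbb F_2^N$. With $P,Q$ independent uniform subsets of $[N]$, put
$$\Gamma(W)=\mathbb E\,H(\xi_P,\zeta_Q)-\tfrac14\big(H(\xi)+H(\zeta)+H(\xi,\zeta)\big).$$
This is non-negative by (2.1), applied to each subset in turn. Put also
$$D(W)=\big(2N-H(\xi)-H(\zeta)\big)+H(\xi|\zeta)+H(\zeta|\xi)+\Gamma(W).$$
This vanishes when $\xi$ is uniform and $\zeta$ is a fixed permutation of its coordinates. All implied constants in this section are absolute.

**Proposition 5.1.** *Let $W,W'$ be jointly distributed in $\mathbb F_2^N\times\mathbb F_2^N$, with*
$$D(W)\le\eta,\qquad I(W;W')\le\eta,\qquad H(W+W')\le\min\{H(W),H(W')\}+\eta .$$
*Then there are a random variable $U$ and a permutation $g$ of $[N]$, determined by $U$, such that*
$$I(W;U)=O(\eta),\qquad H(\xi+\zeta\circ g\mid U)=O(\eta).$$

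We first treat subspaces. The argument uses three known devices: the random-set bound for submodular functions [FMV], linearity and dictatorship testing [BCHKS, PRS], and a standard Schur complement argument.

**Lemma 5.2.** *If $W$ is uniform on a subspace and $D(W)\le\eta$, then $H(\xi+\zeta\circ g)=O(\eta)$ for some permutation $g$.*

*Proof.* The kernels of the two projections of the subspace have total dimension at most $\eta$. A complement of their sum has dimension at least $N-2\eta$ and extends to the graph of an invertible matrix $M$. Passing to this graph changes the entropy of any linear image by at most $2\eta$. So we may assume that $\xi$ is uniform and $\zeta=M\xi$.

*Splitting.* For a set $R$ of columns and a set $Q$ of rows put
$$\lambda_R(Q)=\operatorname{rk}M[Q,R]+\operatorname{rk}M[Q^c,R]-|R| .$$
This function of $Q$ is non-negative and submodular. Its average over $Q$ and $R$ is $2\Gamma(W)=O(\eta)$.

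For fixed $B$ we have
$$\lambda_R(B)\le\lambda_R(B\cap Q)+\lambda_R(B\setminus Q),\qquad \lambda_R(B\cap Q)\le\lambda_R(Q)+\lambda_R(Q\triangle B^c).$$
Averaging over $Q$ gives $\lambda_R(B)\le4\,\mathbb E_Q\lambda_R(Q)$.

Let $B_R$ be a row basis of the submatrix with columns $R$. Then $|B_R|=|R|$, and $\operatorname{rk}M[B_R^c,R]=\lambda_R(B_R)$ has mean $O(\eta)$. The rows of $M$ are independent, so
$$|B_R\cap B_{R^c}|=|B_R^c\cap B_{R^c}^c|\le\operatorname{rk}M[B_R^c,R]+\operatorname{rk}M[B_{R^c}^c,R^c].$$
Hence $\operatorname{rk}M[B_R,R^c]$ also has mean $O(\eta)$. Write $E_R$ for the coordinate projection onto $R$. We have shown that
$$\mathbb E_R\operatorname{rk}\big(ME_RM^{-1}-E_{B_R}\big)=O(\eta).\tag{5.1}$$

*Finding the permutation.* Identify sets with vectors over $\mathbb F_2$. The rank of a diagonal matrix is its number of non-zero entries. So (5.1) shows that $B_{R+R'}+B_R+B_{R'}$ has mean weight $O(\eta)$.

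A Boolean function that fails additivity with probability $\epsilon$ differs from some linear function on at most a fraction $\epsilon$ of its inputs [BCHKS]. Applying this to each coordinate gives a matrix $\Lambda$ with $\mathbb E|B_R+\Lambda R|=O(\eta)$. Every $R$ is a sum of two uniformly distributed vectors, so by linearity
$$\operatorname{rk}\big(ME_RM^{-1}-E_{\Lambda R}\big)=O(\eta)\quad\text{for all }R.\tag{5.2}$$

Since $E_RE_{R'}=E_{R\cap R'}$, the vector $\Lambda(R\cap R')+(\Lambda R\cap\Lambda R')$ has weight $O(\eta)$. If row $j$ of $\Lambda$ has weight at least two, coordinate $j$ of this vector is a non-zero bilinear form in $R,R'$. It equals $1$ with probability at least $1/4$. So only $O(\eta)$ rows have weight at least two, and we may replace them by zero.

Applying (5.2) to the set of zero columns of $\Lambda$ shows that there are $O(\eta)$ of them. Hence $\Lambda$ agrees with a permutation matrix $\Pi$ outside $O(\eta)$ rows. For $M'=\Pi^{-1}M$, all commutators $M'E_R-E_RM'$ then have rank $O(\eta)$.

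*Removing the off-diagonal part.* Choose disjoint sets $I,J$ of maximal size with $M'[I,J]$ invertible. The commutator bound gives $|I|=O(\eta)$. By maximality,
$$M'_{ij}=M'[i,J]\,M'[I,J]^{-1}M'[I,j]$$
for all distinct $i,j\notin I\cup J$. So $M'$ differs from a diagonal matrix by rank $O(\eta)$. As $M'$ is invertible, that diagonal has $O(\eta)$ zeros. Thus $\operatorname{rk}(M-\Pi)=O(\eta)$, which proves the lemma. ∎

*Proof of Proposition 5.1.* Put $U=W+W'$. Then
$$I(W;U)=H(U)-H(W')+I(W;W')\le2\eta .$$
By Theorem 2.2 there are subspaces $L_u$ with $\mathbb E_u\,\mathrm d[W|u\,;L_u]=O(\eta)$.

Apart from its constant term, $D$ is a combination of entropies of linear images, with coefficients of total absolute value at most $8$. Therefore $\mathbb E_uD(W|u)\le D(W)+8I(W;U)$. By (2.2), $\mathbb E_uD(L_u)=O(\eta)$. Apply Lemma 5.2 to each $L_u$, and use (2.2) again to return to $W|u$. ∎

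## 6. The channel

Fix a square problem with stable value $\alpha$ and with $m$ sides, which we also number $1,\dots,m$. Implied constants in this section depend only on this problem.

### 6.1. Construction

The input $X$ for $n$ uses of the channel consists of two vectors $\xi_\kappa,\zeta_\kappa\in\mathbb F_2^\Omega$ for each side $\kappa$. If $\kappa$ has index $l$, we give $\xi_\kappa$ *type* $l$ and $\zeta_\kappa$ type $l+1$. The vectors of even type form $A^n$, and those of odd type form $B^n$. So each side has one vector in each, and $d=2m$. The $j$-th letter consists of the coordinates at $(j,0)$ and $(j,1)$.

The *site* $(l,x)$ holds the $x$-coordinates of all vectors of type $l$. The following vectors are called *switches*. Each has the type of the vectors occurring in it.

- *Ports:* all $\xi_\kappa$ and $\zeta_\kappa$.
- *Corner checks:* $\zeta_{\rho,l-1}+\xi_{\rho,l}$.
- *Tie checks:* $\mathbf 1_C(\xi_\kappa+\xi_{\kappa'})$ and $\mathbf 1_{C'}(\zeta_\kappa+\zeta_{\kappa'})$, for each tie.
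- *Probes:* $\mathbf 1_{\Omega_0}\xi_*$ and $\mathbf 1_{\Omega_0}\zeta_*$.

We call all switches other than ports *checks*.

At each site $(l,x)$, each switch of type $l$ is turned on independently, with its own probability. The site reveals the $x$-coordinates of the ports that are on. If exactly one check is on, it also reveals the $x$-coordinate of that check. If two or more checks are on, it reveals all its bits.

The output consists of the switch positions and the revealed bits. This is a switched linear channel. For a vector $\mathbf p$ of switch probabilities write $\Phi(\mathbf p)=I(X;Y^n)$. It is the entropy of the revealed bits, averaged over switch positions.

In the actual channel, both ports of side $k$ have probability $p_k$, where $p_1=1/16$ and $p_{k+1}=p_k^2/64$. Corner and tie checks have probability $q$, equal to $p_{m+1}$ divided by the number of all checks. The probes have a rational probability $\beta\in(0,q]$, to be chosen later. Call this vector $\mathbf p_*$.

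For a configuration $g$ of the square problem let
$$V(g)=\{X:\ \zeta_\kappa\circ g_\kappa=\xi_\kappa\text{ for all }\kappa\}.$$
This subspace has dimension $dn$. On it, $B^n$ is a permutation of the bits of $A^n$.

### 6.2. Constant switch positions

A *state* $S$ is a set of switches, regarded as on at every site while the others are off. Let $f(S)$ be the entropy of what is revealed.

A check in $S$ is *active* if it is the only check of its type in $S$. Form a graph on the sides whose edges are the active corner checks and the active checks of full ties. Call its components *classes*. A class is *free* if none of its vectors is revealed, either by a port or because two checks of one type are on.

Each side is touched by at most two active checks, one of each of its types. If a check of a tie is active, then by (N1) the only other active check that can touch both its sides is the second check of the same tie. This gives the first two facts below.

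- **(G1)** Every cycle consists of the four corners of one face, or of the two checks of one full tie.
- **(G2)** The sides of a half tie with an active check lie in different classes.
- **(G3)** If two active checks are probes or checks of half ties, then every side of index $0$ is a class by itself.

The third holds because the two checks occupy types $0$ and $1$.

Call a probe *effective* if it is active and $*$ lies in a free class. Call a half tie effective if it has an active check and at least one side in a free class. Put
$$r(S)=2\big(m-\#\{\text{free classes}\}\big)+\#\{\text{effective probes and half ties}\}.$$
Let $\chi(S)=1$ if both probes are effective, and $\chi(S)=0$ otherwise.

For an arbitrary input distribution define
$$\varepsilon=2dn-H(A^n)-H(B^n),\qquad \delta_k=H(\xi_k|\zeta_k)+H(\zeta_k|\xi_k),$$
$$T=H\big(\xi_*\mid\mathbf 1_{\Omega_0}\xi_*,\mathbf 1_{\Omega_0}\zeta_*\big),\qquad \operatorname{ex}(S)=f(S)-r(S)n+\chi(S)T .$$

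**Lemma 6.1.**

1. *For every state, $\operatorname{ex}(S)\ge-\varepsilon-\sum_k\delta_k$.*
2. *If $S$ consists of ports and $k$ is the largest side occurring in it, then $\operatorname{ex}(S)\ge-\varepsilon-\sum_{j<k}\delta_j$.*
3. *If $S=\{\xi_k,\zeta_k\}$, then $\operatorname{ex}(S)\ge-\varepsilon+\delta_k/2$.*
4. *If $g$ has no errors and $X$ is uniform on $V(g)$, then $T$ is the payoff of $g$ and $\operatorname{ex}(S)=0$ for all $S$.*

*Proof.* (1) We have $H(X)\ge2mn-\varepsilon$. We bound the entropy of $X$ given the revealed bits by recovering one class at a time. Once one vector of side $k$ is known, the other costs at most $\delta_k$. An edge then gives one vector of a neighbouring side at no cost. So we only need a first vector in each free class, which costs at most $2n$.

One effective probe reduces this cost to $n$, and two reduce it to $T$. An effective half tie reduces the cost of one of its free classes to $n$, if we recover its other class first. By (G2), (G3) and (N2) these savings do not interfere. Hence
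$$H(X)-f(S)\le(2m-r(S))n+\chi(S)T+\sum_k\delta_k .$$

(2) By symmetry, suppose that the vector of side $k$ in $A^n$ is revealed. The vectors of $A^n$ on the sides occurring in $S$ have joint entropy at least $r(S)n-\varepsilon$. Given the revealed vectors, their entropy is at most $\sum_{j<k}\delta_j$.

(3) Here $2f(S)=H(\xi_k)+H(\zeta_k)+\delta_k$.

(4) On $V(g)$ the probes reveal $\xi_*$ on $\Omega_0\cup g_*^{-1}\Omega_0$. Thus $T=|\Omega_0\cap g_*^{-1}\Omega_0|$, which is the payoff.

Now count the dimension of the subspace of $V(g)$ on which all revealed bits vanish. A class that is not free vanishes. In a free class, the edges express all vectors as permutations of one of them. They do so consistently, by (G1) and the absence of errors, leaving dimension $2n$.

The two checks of a half tie are equivalent on $V(g)$, and an effective half tie imposes $n$ independent equations. One effective probe imposes $n$ equations, and two impose $2n-T$. Hence $f(S)=r(S)n-\chi(S)T$. ∎

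### 6.3. Random switch positions

Let $w_S(\mathbf p)=\prod_{s\in S}p_s\prod_{s\notin S}(1-p_s)$ and put
$$\Gamma(\mathbf p)=\Phi(\mathbf p)-\sum_Sw_S(\mathbf p)f(S).$$

**Lemma 6.2.** *For every input distribution, $\Gamma$ is non-negative and concave in each coordinate. It vanishes identically if $X$ is uniform on $V(g)$ and $g$ has no errors.*

*Proof.* Fix the positions of all switches but one, at all sites. Turning the remaining switch on at a site only adds information about that site. So (2.1) applies and $\Phi$ is concave in each coordinate. It therefore dominates its multi-affine interpolation. For the last claim it suffices to show that, for any switch positions, the sites of one type are conditionally independent given the revealed bits.

On $V(g)$ the bits $\xi_\kappa(x)$ are independent. Call them *atoms*. If $\kappa$ has index $l$, the atom $\xi_\kappa(x)$ lies at the two sites $(l,x)$ and $(l+1,g_\kappa x)$. Join two atoms when a site with exactly one check on reveals their sum. Each site contributes at most one edge. Everything else revealed is a single atom. Distinct components of this graph are therefore conditionally independent, and it remains to prove that a component meets at most one site of each type.

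Because $g$ has no errors, a tie edge at a site $s$ joins two atoms lying at the same two sites $s,s'$. The only other edge that can touch them is the edge at $s'$. If that is a tie edge and touches them, the whole component lies at $s,s'$, and we are done. Otherwise it touches at most one of the two atoms. The other atom is a leaf, which can be deleted without changing the set of sites met.

After these deletions only corner edges remain. They follow a single face, whose four permutations have trivial product. So the component meets at most one site of each type. ∎

### 6.4. Recovering a configuration

Write $W_k=(\xi_k,\zeta_k)$ and put
$$\sigma(S)=\operatorname{ex}(S)+\varepsilon+\sum_k\delta_k\ge0 .$$
Let $\mathcal S$ consist of the states formed by the four corners of one face, and of those formed by the two checks of one tie. Put
$$\Delta=\varepsilon+\sum_k\delta_k+\sum_k\Gamma(W_k)+\sum_{S\in\mathcal S}\sigma(S).$$
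Neither $T$ nor $\Delta$ depends on the switch probabilities.

**Lemma 6.3.** *There is a constant $C_*$ such that $T\le\alpha n+C_*\Delta$ for every $n$ and every input distribution.*

*Proof.* For $S\in\mathcal S$ we have $f(S)\le r(S)n+\Delta$. Here $r(S)n$ equals $6n$ for a face and $|C|$ for a tie.

Each side $k$ is fully tied to some side $k'$, so $H(W_k+W_{k'})\le2n+\Delta$. Both $H(W_k)$ and $H(W_{k'})$ equal $2n+O(\Delta)$. The vectors $\xi_k,\xi_{k'}$ have the same type, so $H(W_k,W_{k'})\ge4n-\varepsilon$. Also $D(W_k)\le\Delta$. Proposition 5.1 therefore applies with $N=2n$ and $\eta=O(\Delta)$, and gives $U_k$ and $g_k$.

Generate each $U_k$ from $W_k$, conditionally independently given $X$, and put $U=(U_k)_k$. Then $g=(g_k)_k$ is a random configuration determined by $U$, and
$$I(X;U)=O(\Delta),\qquad H(X\bmod V(g)\mid U)=O(\Delta).$$
Since $H(X)\ge dn-\varepsilon$, inequality (2.2) shows that for every linear map $\pi$,
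$$H(\pi X)=\mathbb E\dim\pi V(g)+O(\Delta).\tag{6.1}$$

We now compute these ranks for an arbitrary $g$. The four corners of a face have rank $8n$ minus the number of cycles of the product around the face. This is at least $6n$ plus half the number of errors of the face.

The two checks of a tie form two matchings on atoms, each with $|C|$ edges. Their rank is $2|C|$ minus the number of cycles in the union. Cycles of length two correspond to the points of $C$ that are not errors. Any other cycle uses at least two edges of the first matching. So the rank is at least $|C|$ plus half the number of errors of the tie.

By (6.1), the expected number of errors of $g$ is $O(\Delta)$. The number $T$ is a difference of two entropies of linear images, so (6.1) also gives
$$T=\mathbb E\,|g_*\Omega_0\cap\Omega_0|+O(\Delta).$$
The lemma follows from the definition of stable value. ∎

### 6.5. Proof of Theorem 3.1

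By Propositions 4.1 and 4.3 we may take $\alpha=\sum_{k\in K}2^{-\ell_k}$. Write $w_S=w_S(\mathbf p_*)$ and put
$$\theta_0=\sum_Sw_S\,r(S),\qquad\theta_1=\sum_Sw_S\,\chi(S).$$
These numbers are rational, and $0<\theta_1\le\beta^2$. By definition,
$$I(X;Y^n)-\theta_0n+\theta_1T=\Gamma(\mathbf p_*)+\sum_Sw_S\operatorname{ex}(S).\tag{6.2}$$

The switch probabilities sum to at most $1/4$. Hence $w_\emptyset\ge3/4$, $w_{\{\xi_k,\zeta_k\}}\ge\frac34p_k^2$, and $w_S\ge\frac34q^4$ for $S\in\mathcal S$. The states containing a check, or a port of a side larger than $k$, have total weight at most $4p_{k+1}=p_k^2/16$. Since $\operatorname{ex}(\emptyset)=0$, Lemma 6.1 gives
$$\sum_Sw_S\operatorname{ex}(S)\ge-\frac\varepsilon4+\sum_k\frac{p_k^2}4\,\delta_k+\frac34q^4\sum_{S\in\mathcal S}\sigma(S).$$

The number $\Gamma(W_k)$ is the value of $\Gamma(\mathbf p)$ when the ports of side $k$ have probability $1/2$ and all other switches are off. A non-negative concave function $\varphi$ on $[0,1]$ satisfies $\varphi(p)\ge(1-p)\varphi(0)$, and also $\varphi(p)\ge2p\,\varphi(1/2)$ for $p\le1/2$. Applying this one coordinate at a time gives $\Gamma(\mathbf p_*)\ge3p_k^2\,\Gamma(W_k)$.

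Substituting these bounds in (6.2), we find a constant $c>0$, independent of $\beta$, $n$ and the input distribution, such that
$$I(X;Y^n)+\frac\varepsilon3\ \ge\ \theta_0n-\theta_1T+c\Delta .$$
Choose $\beta$ with $\beta^2C_*\le c$. By Lemma 6.3,
$$I(X;Y^n)+\frac\varepsilon3\ \ge\ (\theta_0-\theta_1\alpha)\,n .$$

Conversely, let $X$ be uniform on $V(g)$ for a configuration without errors. Then $\varepsilon=0$, and the right side of (6.2) vanishes by Lemmas 6.1 and 6.2. So $I(X;Y^n)=\theta_0n-\theta_1T$, where $T/n$ can be made arbitrarily close to $\alpha$. This proves both $\Theta=\theta_0-\theta_1\alpha$ and (3.1). ∎

## 7. Consequences

### 7.1. Conditioning

*Proof of Corollary 3.2.* Apply Theorem 3.1 to a non-computable c.e. set. Let $A,B$ be independent and uniform, and let $Y$ be the channel output. Write $X=(A^n,B^n)$.

For $U=B^n+\Pi A^n$, the distributions $X|u$ are translates of the coupling $B^n=\Pi A^n$. Translation does not change the entropies of linear images. So $H(A^n|U)=H(B^n|U)=dn$, and $\frac1nH(Y^n|U)$ can be made arbitrarily close to $H(\omega)+\Theta$.

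Apply (3.1) to each $X|u$, for an arbitrary function $U$ of $X$. It follows that the maximum of $h_A+h_B-h_Y$ over the second set in the corollary is $2d-H(\omega)-\Theta$. That set is therefore not computable.

For $h\in\mathrm{Cond}\langle A,B,Y\rangle$ put
$$\psi(h)=|h_A-d|+|h_B-d|+|h_{ABY}-h_{AB}-H(\omega)| .$$
We claim that the minimum of $h_Y$ on $\{\psi=0\}$ is $H(\omega)+\Theta$. The variables $U$ just constructed give the upper bound.

For the lower bound, suppose that the normalized profile of some $U$ has $\psi\le\eta$, with $\eta$ small. Then $I(\omega^n;X,U)\le\eta n$. Marton's inequality [Ma] says that a distribution at relative entropy $D$ from an $n$-fold product can be coupled to it at expected Hamming distance at most $\sqrt{nD}$. Apply it conditionally on $(X,U)$. We obtain a copy $\tilde\omega^n$ of $\omega^n$, independent of $(X,U)$, that differs from $\omega^n$ in at most $n\sqrt\eta$ letters on average.

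Let $\tilde Y^n$ be the output formed with $\tilde\omega^n$. By Fano's inequality, $\frac1n|H(Y^n|U)-H(\tilde Y^n|U)|$ tends to zero with $\eta$, uniformly in $n$. By (3.1),
$$\tfrac1nH(\tilde Y^n|U)\ge H(\omega)+\Theta-\eta/3 .$$
This proves the claim.

Suppose the conditioning region were computable. Then the minima of $h_Y+j\psi(h)$ over it would be computable uniformly in $j$. By compactness they increase to $H(\omega)+\Theta$. Together with the upper bounds $\Theta_n$ they would compute $\Theta$, a contradiction. ∎

### 7.2. Broadcast channels

*Proof of Corollary 3.3.* Take the channel of Theorem 3.1 and add an input $E\in\mathbb F_2^{6d}$. The receivers observe
$$Y_1=(A,E),\qquad Y_2=(B,E),\qquad Y_3=(Y,\tilde E),$$
where $\tilde E$ equals $E$ with probability $2/3$ and is erased otherwise.

Let $I_0=\mathbb E\operatorname{rk}\pi_\omega$, a rational number at most $2d$. We show that
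$$\sup\big(R_0+\tfrac23R_1\big)=I_0+4d+\tfrac23d-\Theta .\tag{7.1}$$

Let $h_0$ be the joint entropy of $\omega$ and the erasure indicator, and let $M_0$ be the common message. We have $H(Y_3^n)\le n(h_0+I_0+4d)$ and
$$H(Y_3^n|M_0)\ge H(\tilde E^n|M_0)+H(Y^n|E^n,M_0).$$
Apply (2.1) to the first term and (3.1) to the second. This gives
$$H(Y_3^n|M_0)\ge n\big(h_0+\Theta-\tfrac23d\big)+\tfrac13H(Y_1^n|M_0)+\tfrac13H(Y_2^n|M_0).$$
By Fano's inequality, $nR_0\le I(M_0;Y_3^n)+o(n)$ and $nR_1\le H(Y_i^n|M_0)+o(n)$ for $i=1,2$. The upper bound in (7.1) follows.

For the lower bound, fix a coupling $B^n=\Pi A^n$ whose information rate $\Theta'$ is close to $\Theta$. Treat $n$ channel uses as one letter. Write the second message directly into $A^n$, so that $R_1=d$. Encode $M_0$ by a uniform random code in the letters $(U,E^n)$, and send $B^n=\Pi A^n+U$.

By the channel coding theorem, the third receiver can decode $M_0$ whenever
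$$R_0<\tfrac1nI(U,E^n;Y_3^n)=I_0-\Theta'+4d .$$
Such a rate is below $6d$, so with the same random code the first two receivers decode $M_0$ from $E$. They then know $U$, and each recovers $A^n$. Letting $\Theta'\to\Theta$ proves (7.1). ∎
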